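# Exact separation of T-comb inequalities for the Multi-depot Multiple TSP

Claude

*Autonomous unpublished manuscript*

**Abstract** The T-comb inequalities of Benavent and Martínez force the routes of a multi-depot problem to return to their own depots. They are very effective in Branch-and-Cut, where they have been separated heuristically. We prove that, for points satisfying the subtour elimination constraints, they can be separated exactly in polynomial time. There is no restriction on the number of depots, on the number or size of the teeth, or on the support graph. We also consider tree combs, a larger class that contains the T-combs and the subtour elimination constraints. For any nonnegative point, this class can be separated exactly with at most $3q-2$ maximum flow computations, where $q$ is the number of clients. The resulting lower bound equals the optimal cost when the costs are the distances in a weighted tree on the clients and depots. It is within a factor $3/2$ of the optimal cost when they are the distances in a connected unweighted graph on these vertices.

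**Keywords** Multiple depot traveling salesman problem · Comb inequalities · Separation · Gomory–Hu tree · Submodular functions

## 1 Introduction

In the Multi-Depot Multiple Traveling Salesman Problem (MDMTSP) we are given a set $J$ of $q$ clients and a set $I$ of $p$ depots. The goal is a cheapest set of routes that visits every client, each route being closed at a single depot. This last requirement is what distinguishes the problem from the Traveling Salesman Problem (TSP). It is shared by the Multi-Depot Vehicle Routing Problem (MDVRP) and the Location Routing Problem (LRP).

With one variable per edge, the requirement is usually imposed through the path elimination constraints of Laporte et al. (1986) and Belenguer et al. (2011). Benavent and Martínez (2013) found two further families of facets that depend on the presence of several depots, the H-combs and the T-combs. On their two sets of instances, these families closed on average 93.6% and 80.4% of the gap left by their other cuts. They searched for violated T-combs with greedy heuristics. Sundar and Rathinam (2015) extended the T-combs whose teeth have two vertices to a clustered version of the problem. We know of no earlier exact separation algorithm for T-combs.

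Experience with the TSP gives little reason to expect one. Padberg and Rao (1982) separate the combs whose teeth are single edges. Polynomial algorithms are also known for a fixed number of teeth (Carr 1997), for a superclass of the combs in planar support graphs (Letchford 2000), and for a superclass of the simple combs (Fleischer et al. 2006). Comb separation in general has recently been shown to be NP-hard (Finet and Drouin-Touchette 2026).

We show that T-combs behave differently. Our main results are the following.

- For a point satisfying the subtour elimination constraints, a violated T-comb can be found in polynomial time whenever one exists (Theorem 6).
- For any nonnegative point, a violated *tree comb* can be found with at most $3q-2$ maximum flow computations whenever one exists (Theorem 5). Tree combs generalize T-combs by allowing the teeth to be nested.

The first result settles the complexity of the problem, and the second is the one suited to a cutting plane algorithm. A point that violates a T-comb could also be cut off by solving a large linear program with one copy of the variables per depot. In contrast, our procedure returns a comb, and it needs about three times as many flows as the textbook separation of subtour constraints.

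Both results rest on two structural facts. A minimal violated handle is connected in the Gomory–Hu tree of the support graph. Moreover, in every node of this tree that it meets, other than the highest, it contains a client that can be computed in advance.

We also bound the quality of the resulting relaxation. It is exact for tree metrics on $I\cup J$ (Theorem 7), and its integrality gap is at most $3/2$ for graph metrics on $I\cup J$ (Theorem 8). The latter is a linear programming counterpart of the $3/2$-approximation of Dahlmeier et al. (2026).

Section 2 gives the notation. Section 3 defines tree combs and proves the structural results, and Sect. 4 contains the algorithms. The lower bound is studied in Sect. 5.

## 2 Formulation of the MDMTSP and notation

Let $G=(V,E)$, where $V=I\cup J$, $p,q\ge1$, and $E$ consists of all pairs that contain a client. We write $\delta(S)$ for the edges with exactly one end in $S$, $\gamma(S)$ for those with both ends in $S$, and $(S:S')$ for those joining two disjoint sets. For $F\subseteq E$, let $x(F)=\sum_{e\in F}x_e$.

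A solution is a set of routes, each containing exactly one depot, that visits every client once. A route may serve a single client by using an edge twice. If $x_e$ counts the traversals of $e$, the cost is $cx$, and

$$x(\delta(j))=2\qquad \forall j\in J,\tag{1}$$

$$x(\delta(S))\ge 2\qquad \forall\,\emptyset\ne S\subseteq J.\tag{2}$$

Inequalities (2) are the subtour elimination constraints.

A *T-comb* consists of a handle $H\subseteq J$ and $t\ge1$ pairwise disjoint teeth $T_1,\dots,T_t\subseteq V$. Every tooth meets $H$ and contains a depot. At least one client of $H$ and at least one depot lie in no tooth. The associated inequality is

$$x(\delta(H))+\sum_{i=1}^t x(\delta(T_i))\ge 2t+2.\tag{3}$$

From now on $x\ge0$ is a given rational vector, and $d(S)=x(\delta(S))$. We use the standard relations

$$d(A)+d(B)\ge d(A\cap B)+d(A\cup B),\tag{4}$$

$$d(A)+d(B)=d(A\setminus B)+d(B\setminus A)+2x\bigl(A\cap B:V\setminus(A\cup B)\bigr).\tag{5}$$

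For clients $u\ne v$, let $\lambda(u,v)$ be the minimum of $d(S)$ over the sets $S\subseteq V$ with $u\in S$ and $v\notin S$. The depots are not merged here. Put $\lambda(u,u)=\infty$.

Since $\lambda(u,w)\ge\min\{\lambda(u,v),\lambda(v,w)\}$, the relation $\lambda(u,v)\ge\theta$ partitions $J$ into sets that we call *$\theta$-groups*. The 2-groups are called *classes*. A set $S$ with $d(S)<2$ splits no class. For distinct classes $K$ and $L$, the value $\lambda(u,v)$ is the same for all $u\in K$ and $v\in L$, and we denote it by $\lambda(K,L)$. The set of classes that meet $H\subseteq J$ is denoted by $N(H)$.

A *cut tree* for a nonempty set $N$ of classes is a tree with node set $N$, together with a partition $(V_K)_{K\in N}$ of $V$, such that:

- $K\subseteq V_K$ for every $K\in N$;
- for every tree edge $KL$, the union $U$ of the parts on the side of $K$ satisfies $d(U)=\lambda(K,L)$.

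We call this value the weight of the edge. For any two nodes, $\lambda$ equals the least weight on the path between them.

The algorithm of Gomory and Hu (1961), applied with terminal set $J$, uses $q-1$ maximum flows. It produces a tree on $J$ and a partition of $V$ in which every tree edge determines a minimum cut between its ends. Contracting the edges of weight at least 2 gives a cut tree $\tau$ for the set of all classes.

**Lemma 1** *Let $Z$ be a node of a cut tree for $N$, where $|N|\ge2$, and let $ZL^*$ be a heaviest edge at $Z$. Merging $Z$ into $L^*$ gives a cut tree for $N\setminus\{Z\}$.*

*Proof* Every other edge $ZL$ becomes $L^*L$ and keeps its cut. Moreover, $\lambda(L^*,L)=\min\{\lambda(L^*,Z),\lambda(Z,L)\}=\lambda(Z,L)$. □

## 3 Comb inequalities for the MDMTSP polyhedron

### 3.1 Tree combs

A *tree comb* consists of a handle $H\subseteq J$, a partition of $V$ into $t+1\ge1$ parts that all meet $H$, and a tree whose nodes are these parts. Each of the $t$ tree edges defines a tooth, namely the union of the parts on one of its sides. The associated inequality is again (3).

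For $t=0$ this is a subtour elimination constraint. A T-comb is a tree comb whose tree is a star with center $V\setminus\bigcup_iT_i$. The H-combs with one tooth of Benavent and Martínez (2013) are also included, by exchanging their handle and their tooth.

**Theorem 1** *Tree comb inequalities are valid for the MDMTSP.*

*Proof* Consider a route that meets $H$ and visits $m$ of the parts. It crosses $\delta(H)$ at least twice, because it contains a depot. It also crosses the cuts of at least $m-1$ teeth, each at least twice. So it contributes at least $2m$ to the left-hand side of (3). Together, the routes that meet $H$ visit all $t+1$ parts. □

### 3.2 The slack of a handle

Define the *gain* of a family of teeth as $\sum_i(2-d(T_i))$. For a nonempty set $H\subseteq J$ we consider two functions.

- $g_1(H)$ is the largest gain of a tree comb with handle $H$.
- For a fixed depot $o$, $g_2(H)$ is the largest gain of a family of pairwise disjoint subsets of $V\setminus\{o\}$ that all meet $H$ and together do not cover $H$. The empty family is allowed.

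Let $k_\theta(H)$ be the number of $\theta$-groups that meet $H$.

**Lemma 2** *We have $g_1(H)=\int_0^2(k_\theta(H)-1)\,d\theta$. This value is attained by the tree comb formed by $H$ and any cut tree for $N(H)$.*

*Proof* In a tree comb with handle $H$, delete the tree edges whose teeth have $d(T_i)<\theta$. Each remaining component contains a client of $H$, and clients in different components are in different $\theta$-groups. Hence at most $k_\theta(H)-1$ teeth have $d(T_i)<\theta$. Integrating over $\theta\in(0,2]$ bounds the gain. For a cut tree for $N(H)$, the count is exact and every tooth has $d(T_i)<2$. □

In the rest of this section and in Sect. 4.1, $g$ stands for either $g_1$ or $g_2$. Put

$$s(H)=d(H)-2-g(H),$$

and call $H$ *violated* if $s(H)<0$. We need only the following two properties.

**Lemma 3**

*(a) $g(H)$ depends only on $N(H)$.*

*(b) Let $A,B\subseteq J$ be disjoint, and let $u\in A$ and $v\in B$ belong to different classes. Then*

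$$s(A\cup B)\ge s(A)+s(B)+\lambda(u,v)-2x(A:B).\tag{6}$$

*Proof* Since $d(A\cup B)=d(A)+d(B)-2x(A:B)$, inequality (6) is equivalent to

$$g(A\cup B)\le g(A)+g(B)+2-\lambda(u,v).$$

For $g_1$, both statements follow from Lemma 2. Indeed, $k_\theta(A\cup B)\le k_\theta(A)+k_\theta(B)$, and this inequality is strict when $\theta\le\lambda(u,v)$.

For $g_2$, teeth with $d(T)\ge2$ can be discarded, and the others split no class. This proves (a).

For (b), take an optimal family for $A\cup B$. By symmetry, assume that it leaves a client of $B$ uncovered. If a tooth contains both $u$ and $v$, assign it to $B$. If a tooth contains $u$ but not $v$, discard it, which loses a gain of at most $2-\lambda(u,v)$. Assign every other tooth to one of the sets $A,B$ that it meets. The teeth assigned to $A$ miss $u$, and those assigned to $B$ do not cover $B$. So both families are admissible. □

### 3.3 Minimal violated handles are connected

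**Theorem 2** *If $H$ is an inclusionwise minimal violated set, then $N(H)$ induces a connected subgraph of $\tau$.*

*Proof* Otherwise some class $Z\notin N(H)$ lies on the path between two classes of $N(H)$. Remove all classes outside $N(H)\cup\{Z\}$ by Lemma 1. The node $Z$ stays on that path. It therefore has $k\ge2$ neighbors $K_1,\dots,K_k$ in the resulting cut tree, and all of them belong to $N(H)$.

Let $U_j$ be the union of the parts in the branch of $K_j$. Put $\lambda_j=d(U_j)$ and $B_j=H\cap U_j$, and number the branches so that $\lambda_1$ is largest. Then $\lambda(K_1,K_j)=\lambda_j$ for $j\ge2$. Repeated use of (6) gives

$$s(H)\ge\sum_{j=1}^k s(B_j)+\sum_{j=2}^k\lambda_j-2\sum_{i<j}x(U_i:U_j).$$

The set $U_1\cup\dots\cup U_k$ separates $K_1$ from $Z$, so

$$\sum_{j=1}^k\lambda_j-2\sum_{i<j}x(U_i:U_j)\ge\lambda_1.$$

Hence $s(H)\ge\sum_js(B_j)$. This sum is nonnegative by minimality, a contradiction. □

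### 3.4 A chain property

Theorem 2 restricts which classes a handle meets, but not where it meets them. This matters, because a class contributes to the gain as soon as any one of its clients is in the handle. We show next that one fixed client can represent the class.

Root $\tau$ at an arbitrary node. For a class $K$, let $U_K$ be the union of the parts of $K$ and of its descendants, and let $\lambda_K=d(U_K)$. A set $H\subseteq J$ is *rooted at $K$* if $N(H)$ is connected in $\tau$ and has $K$ as its highest node. If $K$ is not the root of $\tau$, such a set is called *heavy* when

$$\varphi_K(H):=s(H)+\lambda_K-2x(H:V\setminus U_K)<0.$$

The next result is analogous to the fact that the narrow cuts of the path TSP form a chain (An et al. 2015).

**Theorem 3** *Let $K$ be a class other than the root, and suppose that no subset of $J\cap U_K$ is violated. If $H$ and $H'$ are heavy sets rooted at $K$, then one of $H\cap K$ and $H'\cap K$ contains the other.*

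*Proof* Suppose that neither contains the other. Call a child $L$ of $K$ *shared* if both $H$ and $H'$ meet $U_L$. In that case both meet $L$ itself. Put $O=V\setminus U_K$. We refer to $O$ and the sets $U_L$ of the shared children as *blocks*. The blocks are pairwise disjoint. Let $D$ be the sum of $d(B)$ over all blocks $B$.

Let $H_0$ and $H'_0$ be the parts of $H$ and $H'$ outside the blocks. Let $F$ be the set of edges that have both ends in $H\cup O$ and leave some block. Define $F'$ in the same way for $H'$.

Remove the sets $H\cap U_L$ of the shared children from $H$ one at a time. Each time, apply (6) with $u\in K$ and $v\in L$, and use $s(H\cap U_L)\ge0$. Doing the same for $H'$, we obtain

$$\varphi_K(H)\ge s(H_0)+D-2x(F),\qquad \varphi_K(H')\ge s(H'_0)+D-2x(F').$$

The set $C=H_0\cap H'_0$ is contained in $K$. By our supposition, both $H_0\setminus C$ and $H'_0\setminus C$ still meet $K$. So, by Lemma 3(a), removing $C$ changes neither $g(H_0)$ nor $g(H'_0)$. Put $R=V\setminus(H_0\cup H'_0)$. Then (5) gives

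$$s(H_0)+s(H'_0)=s(H_0\setminus C)+s(H'_0\setminus C)+2x(C:R)\ge2x(C:R).$$

Consequently,

$$\tfrac12\bigl(\varphi_K(H)+\varphi_K(H')\bigr)\ge D+x(C:R)-x(F)-x(F').\tag{7}$$

Every edge of $F\cup F'$ leaves a block, so it is counted in $D$. Now consider an edge of $F\cap F'$. Its ends lie in $(H\cap H')\cup O$, so each end is in $C$ or in a block. If the ends are in two different blocks, the edge is counted twice in $D$. Otherwise it joins a block to $C$, and it is counted once in $D$ and once in $x(C:R)$.

The right-hand side of (7) is therefore nonnegative. This is impossible, since both sets are heavy. □

## 4 Separation algorithms

### 4.1 The general procedure

We process the classes from the leaves of $\tau$ to its root. For every class $K$ other than the root we select a client $r_K\in K$, called its *key*. A set $H$ rooted at $K$ is *regular* if it contains $r_L$ for every $L\in N(H)\setminus\{K\}$.

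Once all descendants of $K$ have been processed, we do the following.

**Step 1.** For each $v\in K$, minimize $s(H)$ over the regular sets rooted at $K$ that contain $v$. If a minimum is negative, return the corresponding set and stop.

**Step 2.** If $K$ is not the root, let $u$ be any client of $K$, and scan the other clients $v$ of $K$ once each. For each $v$, minimize $\varphi_K(H)$ over the regular sets rooted at $K$ that contain $v$ but not the current $u$. If the minimum is negative, replace $u$ by $v$. At the end, put $r_K=u$.

The procedure solves at most $2q-1$ minimization problems in total.

**Theorem 4** *If a violated set exists, the procedure returns one.*

*Proof* We show by induction that, if $K$ is processed without stopping, then:

(i) no subset of $J\cap U_K$ is violated;

(ii) if $K$ is not the root, every heavy regular set rooted at $K$ contains $r_K$.

Statement (i) for the root proves the theorem.

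To prove (i), suppose that $H\subseteq J\cap U_K$ is a minimal violated set. By Theorem 2 it is rooted at some class. By (i) for the descendants, this class is $K$. For $L\in N(H)\setminus\{K\}$, the set $H_L=H\cap U_L$ is rooted at $L$. Apply (6) with clients of $H$ in $L$ and in the parent of $L$. Since $s(H\setminus H_L)\ge0$ by minimality,

$$0>s(H)\ge s(H_L)+\lambda_L-2x(H_L:H\setminus H_L)\ge\varphi_L(H_L).$$

So every $H_L$ is heavy. Going upwards from the leaves of $N(H)$, we see from (ii) that each $H_L$ is regular and contains $r_L$. Hence $H$ is regular, and Step 1 would have stopped.

To prove (ii), consider the sets $H\cap K$, where $H$ is heavy, regular and rooted at $K$. If there are none, there is nothing to prove. Otherwise they form a chain of nonempty sets, by (i) and Theorem 3.

Define the rank of a client as the number of members of this chain that contain it. Step 2 replaces $u$ by $v$ exactly when $v$ has larger rank. So $r_K$ has maximum rank, and therefore belongs to every member of the chain. □

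It remains to solve the minimization problems. The regular sets rooted at $K$ that contain a given $v\in K$ are the sets $H$ with $v\in H\subseteq J\cap U_K$ that satisfy, for every proper descendant $L$ of $K$,

$$\begin{aligned}
w\in H&\ \Rightarrow\ r_L\in H&&\text{for all } w\in L,\\
r_L\in H&\ \Rightarrow\ r_{L'}\in H&&\text{if the parent $L'$ of $L$ is not $K$.}
\end{aligned}\tag{8}$$

This family is closed under union and intersection. Any two of its members satisfy

$$N(H\cap H')=N(H)\cap N(H').\tag{9}$$

### 4.2 Tree combs

**Theorem 5** *For any rational $x\ge0$, one can find a violated tree comb inequality, or prove that none exists, in polynomial time with at most $3q-2$ maximum flow computations.*

*Proof* Compute $\tau$ with $q-1$ flows, and run the procedure with $g=g_1$.

Let $H$ be regular and rooted at $K$. Contracting the edges of $\tau$ that are not inside the subtree $N(H)$ gives a cut tree for $N(H)$. Its teeth are the sets $U_L$ with $L\in N(H)\setminus\{K\}$. By Lemma 2,

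$$s(H)=d(H)-2-\sum_{L:\ r_L\in H}(2-\lambda_L),$$

where $L$ ranges over the proper descendants of $K$. Up to a constant, both $s$ and $\varphi_K$ thus have the form $d(H)-\sum_{w\in H}y_w$, with $y\ge0$.

Build a network from $G$, with capacity $x_e$ in both directions of each edge $e$, as follows.

- Merge all vertices outside $J\cap U_K$ into a sink. In Step 2, also merge $u$ into the sink.
- Add a source with an arc of capacity $y_w$ to every remaining client $w$.
- Add an arc of infinite capacity from the source to $v$, and one for each implication in (8).

The cuts of finite capacity correspond to the admissible sets $H$. Their capacity is $d(H)-\sum_{w\in H}y_w$ plus a constant. Each minimization therefore takes one maximum flow.

If the procedure returns $H$, the teeth $U_L$ above give a violated tree comb. Otherwise none exists, by Theorem 4. □

### 4.3 T-combs

The inequality found in Theorem 5 may have nested teeth. To decide whether a T-comb itself is violated, we use $g_2$.

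For a class $Z\in N(H)$, let $h_Z(H)$ be the largest gain of a family of pairwise disjoint subsets of $V\setminus(Z\cup\{o\})$ that all meet $H$. Teeth of positive gain split no class, so

$$g_2(H)=\max_{Z\in N(H)}h_Z(H).\tag{10}$$

The following lemma uses the greedy argument from edge-connectivity augmentation (Frank 1992).

**Lemma 4** *The value $h_Z(H)$ and an optimal family can be computed in polynomial time.*

*Proof* Let $W=V\setminus(Z\cup\{o\})$. Call $z\in\mathbb R_+^W$ feasible if $d(T)+z(T)\ge2$ for every $T\subseteq W$ that meets $H$. Call such a set tight if equality holds. Every feasible $z$ satisfies $z(W)\ge h_Z(H)$.

Start with $z\equiv2$, and lower each coordinate in turn as far as feasibility permits. This takes at most $|H|$ minimum cut computations per coordinate. Whenever a coordinate stays positive, we obtain a tight set containing its vertex, and this set remains tight. We end with a family of tight sets that covers the support of $z$.

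Suppose that two members $T,T'$ intersect. If $T\cap T'$ meets $H$, then $T\cup T'$ is tight by (4), and we replace both sets by their union. Otherwise $T\setminus T'$ and $T'\setminus T$ both meet $H$. By (5) they are tight and $z(T\cap T')=0$, so we replace $T,T'$ by these differences.

Each replacement reduces the total size of the sets and keeps the support covered. The final family is disjoint and has gain $z(W)$, so it is optimal. □

**Lemma 5** *Let $N(H)$ and $N(H')$ be connected in $\tau$ and contain $Z$, and suppose that (9) holds. Then*

$$h_Z(H)+h_Z(H')\le h_Z(H\cap H')+h_Z(H\cup H').$$

*Proof* In this proof only, root $\tau$ at $Z$, and define the sets $U_L$ accordingly. The sets $N(H)$, $N(H')$ and $M=N(H)\cap N(H')$ are then closed under taking ancestors. We say that $T\subseteq V\setminus\{o\}$ has *top* $L\ne Z$ if $T$ splits no class and $L\subseteq T\subseteq U_L$.

Take optimal families for $H$ and $H'$ in which every tooth has positive gain. A tooth $T$ of the first family contains a class of $N(H)$ and avoids $Z$. Hence it contains a class $L\in N(H)$ whose parent it avoids. The set $T\cup U_L$ separates $L$ from its parent, so $d(T\cup U_L)\ge d(U_L)$. By (4), $d(T\cap U_L)\le d(T)$, and we may replace $T$ by $T\cap U_L$.

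Thus we may assume that all teeth of the first family have tops in $N(H)$. Likewise, all teeth of the second have tops in $N(H')$. Put the two families together, keeping repeated sets. The combined family has two properties:

(α) every vertex lies in at most two members;

(β) the members whose tops are outside $M$ are pairwise disjoint.

For (β), note that a class of $N(H)\setminus M$ and a class of $N(H')\setminus M$ are never ancestors of one another.

Suppose that members $T$ and $T'$, with tops $L$ and $L'$, intersect and that neither contains the other. We may assume that $L'$ equals $L$ or is a descendant of $L$. By (β), $L\in M$. There are two cases.

- If $L'\subseteq T$, replace $T,T'$ by $T\cup T'$ and $T\cap T'$.
- Otherwise, replace them by $T\setminus T'$ and $T'\setminus T$.

In both cases the new sets have tops $L$ and $L'$ respectively. The total gain does not decrease, by (4) and (5), and (α) is preserved. Property (β) is preserved because only the set with top $L\in M$ can grow.

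The second operation reduces $\sum|T|$. The first preserves it and increases $\sum|T|^2$. So the process ends, and then any two members are disjoint or nested.

Let $\mathcal A$ consist of the members that contain another member, taking only one copy from a pair of equal sets. Let $\mathcal B$ consist of the remaining members. By (α), each of these two families is disjoint. By (β), the members of $\mathcal A$ have tops in $M$, so they meet $H\cap H'$ by (9). The members of $\mathcal B$ meet $H\cup H'$. All members avoid $Z$ and $o$, and the inequality follows. □

**Theorem 6** *For any rational $x\ge0$ satisfying (2), one can find a violated T-comb inequality, or prove that none exists, in polynomial time.*

*Proof* Run the procedure with $g=g_2$ for each choice of the depot $o$.

If a T-comb is violated, then its handle is a violated set for any depot $o$ outside its teeth. Conversely, let $H$ be violated, and take an optimal family in which all teeth have $d(T)<2$. By (2), the family is nonempty and each of its teeth contains a depot. It therefore forms a violated T-comb with handle $H$. The teeth can be computed by (10) and Lemma 4.

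By Theorem 4, it remains to solve the problems of Steps 1 and 2. In view of (10), we try each class $Z\subseteq U_K$, restrict attention to the sets that meet $Z$, and replace $g_2$ by $h_Z$. For $Z\ne K$, the restriction simply requires $r_Z\in H$.

The admissible sets are given by the implications (8) and by required and forbidden elements, so they form a lattice. On this lattice $d-h_Z$ is submodular, by (4), (9) and Lemma 5. It can be evaluated in polynomial time by Lemma 4. The additional term of $\varphi_K$ is modular.

A submodular function with a polynomial evaluation oracle can be minimized in polynomial time over a lattice given in this form (Grötschel et al. 1988; Schrijver 2000). In total, $O(pq^2)$ such minimizations are needed. □

By the equivalence of separation and optimization (Grötschel et al. 1988), the linear program defined by $x\ge0$, (1), (2) and all T-combs can be solved in polynomial time. The same holds with all tree combs.

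## 5 Quality of the lower bound

Let $LB$ be the minimum of $cx$ subject to $x\ge0$, (1) and all tree comb inequalities. Let $OPT$ be the optimal cost.

With (1) and (2) alone, the integrality gap approaches 2 even on a path with unit edges. If the ends of the path are depots and its $q$ inner vertices are clients, the path itself is a feasible vector of cost $q+1$, whereas $OPT=2q$. This example belongs to both of the following families of instances.

**Theorem 7** *If the costs are the distances in a tree $\Gamma$ with vertex set $V$ and nonnegative edge lengths, then $LB=OPT$.*

*Proof* Let $x$ be feasible for the relaxation. For an edge $f$ of $\Gamma$, let $\ell_f$ be its length, and let $z_f=d(S)$, where $S$ is one side of $\Gamma-f$. Then

$$cx=\sum_f\ell_fz_f=\int_0^\infty\sum_{f:\ \ell_f>\rho}z_f\;d\rho.$$

Fix $\rho$, and call $f$ long if $\ell_f>\rho$. Delete the long edges, and let $n(\rho)$ be the number of components without a depot. Group these components into maximal unions that are connected in $\Gamma$.

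Let $H$ be such a union, made of $t+1$ components. The $t$ long edges inside $H$ define a tree comb with handle $H$. Also, $d(H)$ is at most the sum of $z_f$ over the edges of $\Gamma$ that leave $H$. These edges are long, and they lead to components with depots. By (3), the sum of $z_f$ over the long edges with an end in $H$ is at least $2(t+1)$.

No edge is counted for two unions. Hence $cx\ge2\int_0^\infty n(\rho)\,d\rho$.

By Kruskal's algorithm, this integral is the length of a minimum spanning tree of $\Gamma$ with its depots merged. In $\Gamma$, that tree is a forest with one depot in each component. Doubling it and taking shortcuts gives a solution of cost at most $cx$. □

The next proof follows the argument of Wolsey (1980) for the TSP. Its initial trees are those used by Dahlmeier et al. (2026).

**Theorem 8** *If the costs are the distances in a connected unweighted graph $\Gamma$ with vertex set $V$, then $OPT\le\frac32LB$.*

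*Proof* Let $x$ be feasible for the relaxation, and let $C$ range over the components of $\Gamma-I$. Clients in different components are at distance at least 2. Using (1) and $d(C)\ge2+g_1(C)$, we get

$$cx\ge\sum_C\bigl(x(\gamma(C))+d(C)\bigr)=\sum_C\bigl(|C|+\tfrac12d(C)\bigr)\ge\sum_C\bigl(|C|+1+\tfrac12g_1(C)\bigr).\tag{11}$$

For each $C$, take a spanning tree of $C$ in $\Gamma$ and two copies of an edge of $\Gamma$ from $C$ to a depot. This costs $\sum_C(|C|+1)$. Let $Q$ be the set of vertices of odd degree.

For $\theta\in(0,2]$, choose in each spanning tree $k_\theta(C)-1$ edges that connect the $\theta$-groups meeting $C$. Let $b^\theta$ be the incidence vector of all the chosen edges, and put

$$w=\tfrac12x+\tfrac12\int_0^2b^\theta\,d\theta.$$

A set $S$ with $|S\cap Q|$ odd splits some component $C$. If $\theta>d(S)$, it splits no $\theta$-group, so $b^\theta(\delta(S))\ge1$. Hence $w(\delta(S))\ge1$ for every such $S$.

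By the theorem of Edmonds and Johnson (1973), there is then an edge set of cost at most $cw$ whose vertices of odd degree are exactly $Q$. By Lemma 2, $cw=\frac12cx+\frac12\sum_Cg_1(C)$. After adding this set, all degrees are even and every client is connected to a depot. Shortcutting each component to a route through one depot gives a solution. By (11), its cost is at most $\frac32cx$. □

## 6 Conclusions

We have shown that T-comb inequalities can be separated exactly in polynomial time over the subtour relaxation. The larger class of tree combs needs fewer than $3q$ maximum flows. Neither algorithm uses the degree equations, and Theorem 1 requires only that every client be visited by a closed route through a depot. The algorithms therefore apply unchanged to the edge variables of the MDVRP and the LRP. They apply to asymmetric models after adding the values of opposite arcs.

The algorithms return a violated inequality, not necessarily a most violated one, and they do not cover H-combs with three or more teeth. We have not tested them computationally. A natural next step is to measure how much exact separation adds to the bounds obtained with the existing heuristics.
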